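# Sharp Limits on Footstep-Timing Stability in Global-Position Tracking with Restarted Phase Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A biped that tracks a global-position trajectory through a cluttered space must also place its feet where its planner expects them. In the controller of Gao, Barhydt, Niezrecki, and Gu, footstep times come from phase variables that restart at every step, and these times are not part of the error state. This paper determines when they are stable. We consider all timing rules that keep no memory across a restart and depend causally and continuously on the reference speed and curvature, which may vary arbitrarily fast. Timing is Lyapunov stable on every reference if and only if all the rules integrate one common function of speed and curvature. It is then never asymptotically stable. Every other choice diverges exponentially on some smooth periodic reference. For rules insensitive to brief changes of the reference, we find the least divergence factor compatible with prescribed steady gaits. For regular phase variables computed from the planar base pose relative to the stance foot, the least exponent per step is asymptotic to $(\bar\kappa L)^2/(6\sqrt3)$, where $L$ is the step length and the curvature bound $\bar\kappa$ tends to zero. Finally, under regularity conditions, the full-order two-domain closed loop of Gao et al. has an unstable periodic motion under an arbitrarily small speed ripple, once its gains are scaled high enough.*

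## 1 Introduction

Global-position tracking (GPT) asks a walking robot to keep its base on a prescribed time trajectory in the world. Gao et al. [1] proposed a GPT controller for multi-domain walking, whose domains may be fully actuated (FA), underactuated (UA), or over-actuated (OA). The horizontal base position and heading follow the clock. The remaining outputs, including the swing-foot pose, follow a phase variable. To accommodate curved paths, [1] takes this variable to be the distance traveled since the step began. Its two-domain gait switches to a local clock while the ankle motors are off.

The stability analysis in [1] concerns the output errors and the internal state of the UA domain. Two robots can have the same errors while stepping at different times and places. A natural improvement would therefore extend stability to the footstep sequence. This paper shows how far that extension can go.

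Earlier work on walking does not settle the question. The hybrid zero dynamics method stabilizes a periodic orbit using a configuration-based phase variable [2], and Kolathaya studied phase uncertainty near such an orbit [3]. Rijnen et al. analyzed the tracking of a given hybrid trajectory whose jump times are part of the reference [4]. For straight-line GPT, Gu et al. bounded the difference between actual and desired impact times [5, Proposition 3]. Their desired time is recomputed from the preceding actual impact [5, Definition 2], so the bound concerns one step at a time.

The closest results come from integrate-and-fire neurons. A perfect integrator preserves phase differences, whereas a leaky one can lock to a periodic input [6,7]. Brette [8] and Brette and Guigon [9] studied locking and reliability for broad classes of scalar differential equations with reset. Here the timing rule is an arbitrary causal functional, and the integrator form is a conclusion. To our knowledge, neither this converse nor the sharp rates below have appeared before. The contributions are:

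- **(a)** A classification of the causal, continuous, restarted timing rules that are stable on all references. Under three natural invariance and continuity requirements, arc length is the only one.
- **(b)** The exact optimal divergence factor for prescribed steady domain durations, among rules insensitive to brief changes of the reference.
- **(c)** The sharp small-curvature divergence rate of regular pose-based phase variables.
- **(d)** An instability theorem for the full-order two-domain controller of [1] at high gains, under nonsingularity, transversality, and impact-size conditions.

Section 2 sets up the timing model. Sections 3 and 4 give the classification and the lower bounds. Section 5 passes to full-order closed loops, and Section 6 treats the two gaits of [1]. Sections 7 and 8 discuss the scope and conclude. The Appendix contains the proofs.

## 2 MODELING OF FOOTSTEP TIMING

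This section describes the references, the timing rules, and the measures of stability.

### 2.1 Reference Trajectories

A reference is specified by its speed and curvature. It is a continuous function

$$u=(v,\kappa):\mathbb R\to\mathcal U:=[v_-,v_+]\times[-\bar\kappa,\bar\kappa],\qquad 0<v_-<v_+,\quad \bar\kappa>0 .$$

The desired position $p$ and heading $\psi$ satisfy $\dot p=v(\cos\psi,\sin\psi)$ and $\dot\psi=v\kappa$. As in [1], no bound is placed on $\dot u$.

### 2.2 Timing Rules

When the outputs of [1] vanish, a phase-triggered switch occurs at a prescribed value of the phase variable. The foot then lands at a fixed offset from the reference pose, so the switching times determine the footprints.

We call the part of a gait between two restarts of a phase variable a *stage*. A stage may be one domain or a whole step. A *cycle* consists of $N\ge1$ stages. If stage $i$ starts at time $t$, it ends at

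$$f_i(t)=t+T_i\big(u(t+\cdot)\big),$$

where the *timing rule* $T_i$ is a functional on $C([0,\infty),\mathcal U)$. This form expresses that nothing is remembered across a restart, and that absolute time, position, and heading play no role. We assume:

- **(A1)** There are constants with $0<T_{\min}\le T_i\le T_{\max}$.
- **(A2)** If $u'=u$ on $[0,T_i(u)]$, then $T_i(u')=T_i(u)$.
- **(A3)** $T_i$ is continuous for the uniform norm on $[0,T_{\max}]$.

Examples include clocks, arc length, and durations chosen continuously from the speed at the last touchdown. For $c\in\mathcal U$, we write $T_i(c)$ for the *steady duration* on the constant reference $c$.

The rules form an **odometer** if there are a continuous $F:\mathcal U\to(0,\infty)$ and constants $a_i>0$ such that

$$\int_0^{T_i(u)}F(u(t))\,dt=a_i\qquad\text{for all }u\text{ and }i. \tag{1}$$

The same $F$ must serve every stage. A clock has $F=1$, and arc length has $F=v$.

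### 2.3 Stability Measures

The cycle map is $f=f_N\circ\dots\circ f_1$. It is jointly continuous in $t$ and $u$. An *execution* is a sequence $t_k=f^k(t_0)$, and it is *stable* if $\sup_k|f^k(t)-t_k|\to0$ as $t\to t_0$. The worst-case divergence factor per cycle is

$$\Lambda:=\limsup_{k\to\infty}\Big(\sup_u\operatorname{Lip}(f^k)\Big)^{1/k}.$$

Since $f^k(t)-t$ is bounded in $t$, we always have $\Lambda\ge1$.

The lower bounds will be witnessed by periodic references. A **repeller of factor $\mu>1$** consists of a smooth reference of period $P$, a time $t_0$ near which that reference is constant, an integer $m\ge1$, and $h>0$, such that

$$f^m(t_0)=t_0+P,\qquad f^m(t_0+x)\ge t_0+P+\mu^m x\quad(0\le x\le h). \tag{2}$$

Any small delay then grows geometrically until it exceeds $h$. Thus the execution from $t_0$ is unstable, and $\Lambda\ge\mu$.

## 3 CLASSIFICATION OF STABLE TIMING RULES

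This section characterizes stability through the response of the gait to a single maneuver.

### 3.1 Delay Caused by a Maneuver

Fix $u_0\in\mathcal U$ and let $\bar T=\sum_iT_i(u_0)$. A *maneuver* is a reference equal to $u_0$ outside a bounded interval, which we may shift to $[0,H]$. Its *delay function* is

$$D(t)=\lim_{k\to\infty}\big(f^k(t)-t-k\bar T\big),\qquad t\le0 .$$

The sequence is constant once $f^k(t)\ge H$, so $D$ is continuous. It is $\bar T$-periodic because $f(t)=t+\bar T$ for $t\le-\bar T$. In oscillator terminology, $D$ is a phase response curve [10].

**Proposition 1 (Phase-dependent delay causes divergence).** *Assume (A1)–(A3). If a smooth maneuver has a nonconstant delay function, then repeating it with a suitable period gives a repeller.*

**Rationale of proof:** We tune the pause between repetitions so that one execution always meets the maneuver at a phase where $D$ increases. See Appendix A.1. ∎

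**Proposition 2 (Phase-independent delay forces an odometer).** *Assume (A1)–(A3). If every smooth maneuver has a constant delay function, then the rules form an odometer.*

**Rationale of proof:** The phase gained over a time interval can be measured against the steady gait in the distant past or in the distant future. The hypothesis makes the two measurements agree. The first ignores the reference after the interval, and the second ignores it before the interval. The gain therefore depends only on the reference within the interval, and additivity turns it into an integral. See Appendix A.2. ∎

### 3.2 Main Classification Theorem

**Theorem 1 (Stable rules are odometers).** *Under (A1)–(A3), the following are equivalent:*

1. *Every execution on every smooth periodic reference is stable.*
2. *$\Lambda=1$.*
3. *There is no repeller.*
4. *The rules form an odometer.*

*In that case, with $R=\max F/\min F$,*

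$$R^{-1}|t-t'|\le|f^k(t)-f^k(t')|\le R\,|t-t'| \tag{3}$$

*for every reference and all $k,t,t'$. In particular, no execution is asymptotically stable.*

**Corollary 1 (Uniqueness of arc length).** *Suppose the equivalent conditions of Theorem 1 hold. Suppose also that the steady cycle length is independent of speed, that it is even in curvature, and that the cycle duration is continuous under uniform convergence of the pose trajectory $(p,\psi)$. Then every stage ends after a fixed arc length of the reference.*

**Rationale of proof:** The theorem combines the two propositions with the fact that an odometer conserves $\int_t^{t'}F(u)$. For the corollary, we compare a straight line with a rapid slalom. See Appendix A.3. ∎

## 4 SHARP LOWER BOUNDS ON TIMING DIVERGENCE

This section computes the cost of two common departures from an odometer.

### 4.1 Prescribed Steady Durations

A gait library prescribes the steady durations $T_i(c)$ and leaves the behavior on varying references to the designer. Here we require that brief changes of the reference have little effect:

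- **(A4)** Each $T_i$ is uniformly continuous for the $L^1$ norm on $[0,T_{\max}]$.

**Theorem 2 (Optimal factor for a gait library).** *Under (A1)–(A4), with $T_{N+1}:=T_1$,*

$$\Lambda\ \ge\ \Lambda_*:=\prod_{i=1}^N\max_{c\in\mathcal U}\frac{T_i(c)}{T_{i+1}(c)}, \tag{4}$$

*and there are repellers of every factor in $(1,\Lambda_*)$. Equality holds if stage $i$ is instead ended when the integral of $F_i(u(t))$ reaches one, where $F_i(c)=1/T_i(c)$. These rules satisfy (A1)–(A4) and have the same steady durations.*

**Rationale of proof:** A quick change from $c$ to $c'$ during stage $i$ maps a range of start times of length about $T_i(c)$ onto a range of end times of length about $T_i(c')$. One such change can be placed in every stage. See Appendix A.4. ∎

Note that $\Lambda_*=1$ exactly when the fraction of the cycle spent in each stage is the same for all steady gaits.

### 4.2 Pose-Based Phase Variables

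Let $(X,Y,\Psi)$ be the current reference pose, expressed in the frame of the reference pose at the start of the stage. For a stage that starts at touchdown, this is equivalent to the planar base pose relative to the stance foot.

A *regular pose-based rule* ends stage $i$ when a continuous function $\Theta_i(X,Y,\Psi)$ first reaches one. We require a nominal length $L_i>0$ such that:

- $\Theta_i(X,0,0)<1$ for $0\le X<L_i$, and $\Theta_i(L_i,0,0)=1$;
- $\Theta_i$ is $C^1$ near $(L_i,0,0)$, with $\partial_X\Theta_i>0$ there.

**Theorem 3 (Optimal rate for pose-based rules).** *Any fixed regular pose-based rules satisfy (A1)–(A3) for small $\bar\kappa$, and*

$$\liminf_{\bar\kappa\to0}\frac{\ln\Lambda}{\bar\kappa^2}\ \ge\ \frac1{6\sqrt3}\sum_{i=1}^NL_i^2. \tag{5}$$

*The bound is witnessed by constant-speed repellers. For the chord rules $\Theta_i=\sqrt{X^2+Y^2}/L_i$, the limit exists and equals the right-hand side.*

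**Rationale of proof:** We use paths whose curvature at each switch equals their mean curvature. On these paths the choice of $\Theta_i$ drops out to second order, and a bang-bang problem gives the constant. See Appendix A.5. ∎

For a single stage, the forward coordinate $\Theta=X/L$ has $\ln\Lambda\sim(\bar\kappa L)^2$, about $10.4$ times the optimum (Appendix A.5). Splitting a step of length $L$ into $N$ pose-based stages achieves at best $(\bar\kappa L)^2/(6\sqrt3N)$ to leading order. Hence no finite number of such stages can replace the arc-length integral of [1].

## 5 EXTENSION FROM TIMING RULES TO FULL-ORDER CLOSED LOOPS

A real closed loop has impacts, tracking errors, and internal dynamics, so it follows its timing rule only approximately. This section shows that the instability survives.

### 5.1 Persistence under Timing Errors

**Proposition 3 (Persistence of instability).** *Suppose rules satisfying (A1)–(A3) have a repeller. Then there are a smooth periodic reference, times $a<b$, and $\eta,\zeta>0$ with the following property. Consider any family of motions, indexed by $\xi\in[0,1]$, whose cycle start times $t_k(\xi)$ exist for all $k$, are continuous in $\xi$, and satisfy*

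$$t_0(0)=a,\qquad t_0(1)=b,\qquad |t_{k+1}(\xi)-f(t_k(\xi))|\le\eta .$$

*Then there is a convergent sequence $\xi_j\to\xi_*$ with $\sup_k|t_k(\xi_j)-t_k(\xi_*)|\ge\zeta/2$ for every $j$.*

**Rationale of proof:** We use a shooting argument of Ważewski type [11]. It places no restriction on the state or memory of the closed loop. See Appendix A.6. ∎

### 5.2 The Two-Domain Controller

We now take the full-order two-domain model of [1, Section 5], with its rigid impacts and holonomic stance constraints. The robot has $n$ joints.

In the FA domain, the $n$ outputs are the errors in the base pose, the swing-foot pose, and the upper-body joints. The swing-foot pose is measured in a level frame that moves and yaws with the base. The domain ends when the base has traveled a horizontal distance $l$.

In the UA domain, two stance-ankle motors are off, and the trunk roll and pitch are released. The horizontal base position and heading still follow the reference. The other outputs follow a local clock, and the domain ends at touchdown, nominally after time $\delta$.

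In both domains, input-output linearization imposes

$$\ddot y+d\lambda\dot y+\lambda^2y=0, \tag{6}$$

where $d\ge2$ is fixed and $\lambda$ scales the gains. The simulations in [1] correspond to $\lambda=15$ and $d=10/3$. With zero outputs, a step consists of two stages, and its cycle map is

$$f(t)=f_1(t)+\delta,\qquad\int_t^{f_1(t)}v(s)\,ds=l. \tag{7}$$

Take a straight reference with smooth $P$-periodic speed, and suppose $f(t_0)=t_0+P$. The *ideal step* starts at $t_0$ with the stance foot at its nominal offset, and keeps the outputs at zero. At the FA→UA switch it preserves the configuration and the momenta conjugate to the two passive joints. We impose the following conditions for either stance leg:

- **(B1)** The desired patterns are smooth and agree in position at the FA→UA switch. The ideal UA motion exists on $[0,\delta]$. Its swing-foot height is positive on $[0,\delta)$ and crosses zero transversally at $\delta$.
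- **(B2)** The impact map is smooth. One smooth branch of the inverse kinematics, with invertible decoupling matrices, covers the ideal step and the straight segment joining the post-impact FA outputs to zero.
- **(B3)** The impact that ends the ideal step changes the horizontal base velocity by less than $\min v$.

**Theorem 4 (Full-order instability).** *Suppose (B1)–(B3) hold and $\mu=f'(t_0)>1$. For all sufficiently large $\lambda$, the full-order closed loop has a motion that repeats every two steps, up to translation, with period $2P$. As $\lambda\to\infty$, one eigenvalue of its linearized two-step return map tends to $\mu^2$ and all others tend to zero. The motion is therefore exponentially unstable for large $\lambda$.*

**Rationale of proof:** After the base-position error is rescaled, the two-step return map converges in $C^1$ to a map that depends only on the touchdown time. See Appendix A.7. ∎

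## 6 APPLICATION TO TWO-DOMAIN AND THREE-DOMAIN WALKING

This section gives explicit destabilizing references for the gaits of [1].

### 6.1 Case A: Two-Domain Walking with a Speed Ripple

The rule (7) has steady durations $l/v$ and $\delta$, and it is the optimal rule of Theorem 2 for these durations. Thus

$$\Lambda=v_+/v_-$$

for every $\delta>0$. Shortening the UA domain does not reduce the worst-case factor.

A gentle reference already produces instability. Let

$$v(t)=v_0\big(1+\epsilon\cos(2\pi t/P)\big),\qquad P=\delta+l/v_0,$$

with $\epsilon>0$ small enough that $v$ stays in $[v_-,v_+]$. A step lasts exactly $P$ if and only if its UA domain covers the distance $v_0\delta$. This happens exactly when the UA domain is centered at $\pm P/4$ modulo $P$. For the center $-P/4$, Eq. (7) gives

$$\mu=\frac{v(t_0)}{v(f_1(t_0))}=\frac{1+\epsilon\sin(\pi\delta/P)}{1-\epsilon\sin(\pi\delta/P)}>1 .$$

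With the UA share $\delta/P=0.19$ of [1, Section 6.2] and $\epsilon=0.1$, we get $\mu\approx1.119$. A small timing offset grows tenfold in about 21 steps.

The map $f-P$ is increasing, and its fixed points are $P/2$ apart. Two executions starting just before and just after $t_0$ therefore end up a full step apart. In the limit they touch down simultaneously, with opposite feet.

Conditions (B1)–(B3) persist under small smooth changes of the reference. If they hold at the constant speed $v_0$, Theorem 4 applies for every sufficiently small $\epsilon>0$.

### 6.2 Case B: Three-Domain Walking with a Slight Turn

The three-domain gait uses one phase variable per step. However, it integrates the *measured* base speed, and its controlled fall ignores the reference. We analyze an idealization in which the step rule satisfies (A1)–(A3). Each step begins and ends on the reference, and it ends when the ground track of the base has length $L$.

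Let $u_0=(v_0,0)$, and let the step start at time zero. We assume there are times $0<t_1<t_2<t_3<L/v_0$ with two properties:

- If $u=u_0$ up to the start $t_1$ of the fall, the base moves forward along the line until $t_2$, whatever the reference does meanwhile. It reaches a fixed distance $b>v_0t_1$.
- If $u=u_0$ up to $t_3$, the base moves forward along the line, rejoins the reference by $t_3$, and follows it exactly for the rest of the step.

Consider a short, smooth left turn through an angle $\chi\in(0,\pi/2)$ at speed $v_0$. If the turn lies between the times $t_3$ and $L/v_0$, the delay is zero.

Now let the turn occupy a reference arc $[s_a,s_b]\subset(v_0t_1,\min\{b,v_0t_2\})$, and let $\ell>s_b$ be the reference length of the step. Project the remaining displacement of the base, from $(b,0)$ to the end of the step, onto the final heading. This gives

$$L\ \ge\ b+\big(s_b\cos\chi+\ell-s_b\big)-b\cos\chi\ =\ \ell+(b-s_b)(1-\cos\chi).$$

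The delay $(\ell-L)/v_0$ is therefore negative. By Proposition 1, an arbitrarily slight turn, repeated with a suitable period, gives a repeller. This holds however the base recovers in the OA domain.

## 7 Discussion

Corollary 1 supports the choice of arc length in [1], and Section 6 shows that its implementation matters. Within the timing model, both gaits become stable if every stage integrates the speed of the *reference*. Theorem 1 shows that this neutral stability is the most that restarted rules can offer on all references. Convergence on all references requires information that survives a restart, such as an absolute footstep schedule.

The instability concerns footstep times and locations. The base may continue to track well, and we do not claim that the robot falls. The curvature effect in Theorem 3 is of second order and is small on gentle paths, while the speed effect in Case A is of first order.

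The classification and the sharp constants use references whose speed or curvature changes quickly. A bound on $\dot u$ may admit further stable rules, although it does not remove the examples of Section 6. Theorem 4 inherits the contact model of [1] and imposes no friction or torque limits. The three-domain conclusion is proved only for the stated idealization and for the closed loops covered by Proposition 3.

## 8 CONCLUSION

Among causal, continuous timing rules that restart without memory, odometers are exactly those that keep footstep timing stable on every reference. All others diverge exponentially on some smooth periodic reference. We found the optimal divergence factor for prescribed steady durations under (A4), and the optimal small-curvature rate for regular pose-based rules. Under (B1)–(B3), the divergence also occurs in the full-order two-domain closed loop, where scaling up the gains does not remove it.

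## Appendix: Proofs of Propositions and Theorems

We repeatedly use a consequence of (A2): if two references agree from the start of an execution up to one of its switching times, they give the same switching times up to that one.

### A.1 Proof of Proposition 1

Let $M=\max|D|>0$. Since $D$ is periodic and nonconstant, there are $a<b\le-2M$ with $D(b)>D(a)$. Choose $0<\sigma<(D(b)-D(a))/(b-a)$, and let $t_0$ minimize $D(t)-\sigma t$ on $[a,b]$. Then $t_0<b$ and

$$D(t)-D(t_0)\ge\sigma(t-t_0)\qquad(t_0\le t\le b).$$

Take $m$ so large that $f^m\ge H$ on $[a,b]$ and $P:=m\bar T+D(t_0)>H-a$. For $t\in[a,b]$,

$$f^m(t)=t+P+D(t)-D(t_0)\le P. \tag{8}$$

Repeat the maneuver with period $P$. The new reference is smooth, is constant near $t_0$, and agrees with the old one on $[H-P,P]$. This interval contains the first $m$ cycles of every execution starting in $[a,b]$, so (8) remains valid. Hence (2) holds with $\mu^m=1+\sigma$ and $h=b-t_0$. ∎

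### A.2 Proof of Proposition 2

**Constructing a phase.** For a maneuver $u$ and any $t\in\mathbb R$, put

$$Q_u(t)=\lim_{k\to\infty}\big(f^k(t)-k\bar T\big).$$

Then $Q_u\circ f=Q_u+\bar T$. For maneuvers supported in a fixed interval and for bounded $t$, the limit is reached at a common $k$. Thus $Q_u(t)$ is jointly continuous there. Mollification preserves the convex set $\mathcal U$, so the hypothesis extends to continuous maneuvers. That is, $Q_u(t)=t+C_u$ on some half-line $I=(-\infty,s_0]$.

The identity $Q_u\circ f^k=Q_u+k\bar T$ shows that $f^k$ is injective on $I$. It is continuous and tends to $-\infty$ at $-\infty$, so it maps $I$ increasingly onto $(-\infty,f^k(s_0)]$. The same identity makes $Q_u$ strictly increasing on that half-line. Letting $k\to\infty$ shows that $Q_u$ is strictly increasing on $\mathbb R$. Hence $f$ is strictly increasing, and it is onto by (A1). Define

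$$\Phi_u(s,t)=\big(Q_u(t)-Q_u(s)\big)/\bar T>0\qquad(s<t).$$

**Showing that the phase is local.** By definition, $\Phi_u(s,t)$ depends only on $u|_{[s,\infty)}$.

Suppose instead that two maneuvers $u,u'$ agree on $(-\infty,t]$. For $s\le t$, let $r=f_u^{-k}(s)$ with $k$ large. Causality gives $f_{u'}^k(r)=s$, and so

$$Q_u(s)-Q_{u'}(s)=Q_u(r)-Q_{u'}(r)=C_u-C_{u'}.$$

The right side does not depend on $s$. Therefore $\Phi_u(s,t)=\Phi_{u'}(s,t)$ in this case too.

If $u$ and $u'$ agree merely on $[s,t]$, let $u''$ equal $u$ on $(-\infty,t]$ and $u'$ on $[s,\infty)$. The two cases give $\Phi_u(s,t)=\Phi_{u''}(s,t)=\Phi_{u'}(s,t)$.

Call a continuous map $w:[s,t]\to\mathcal U$ a *piece*. Every piece extends to a maneuver by linear ramps of unit duration, so $\Phi(w)$ is well defined. It is positive, invariant under time shifts, additive under concatenation, and continuous in the uniform norm. By causality, every piece that forms a complete cycle has $\Phi=1$.

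**Representing the phase as an integral.** On constant pieces with value $c$, the function $\Phi$ is positive and additive in the duration, hence linear in it. Its slope is $F(c)=1/\sum_iT_i(c)$, which is continuous.

A piece of duration at most $T_{\min}$ is an initial part of a cycle, so it has $\Phi\le1$. A ramp of duration $\varepsilon$ and its reverse can be repeated $\lfloor T_{\min}/(2\varepsilon)\rfloor$ times within such a piece. By positivity, $\Phi(\text{ramp})=O(\varepsilon)$, uniformly over all ramps.

Divide the domain of an arbitrary piece $w$ into $K$ equal intervals. On each interval, hold the initial value of $w$ and then ramp linearly to its final value during the last $K^{-2}$ units of time. The resulting pieces converge uniformly to $w$. Their values of $\Phi$ are Riemann sums of $F\circ w$, up to $O(1/K)$. Thus $\Phi(w)=\int F(w)\,dt$, and

$$\int_t^{f(t)}F(u(s))\,ds=1\qquad\text{for every reference and every }t. \tag{9}$$

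**Passing from cycles to stages.** Let $g_i=f_i\circ\dots\circ f_1$. By (9), $f$ is injective, so $g_i$ is injective. Since $g_i$ is continuous and $g_i(t)-t$ is bounded, $g_i$ is an increasing bijection.

Freeze the reference after time $g_i(t)$ and apply (9). This gives

$$\int_t^{g_i(t)}F(u)=A_i\big(u(g_i(t))\big),\qquad A_i(c):=1-F(c)\sum_{j>i}T_j(c).$$

Consequently, the function

$$s\longmapsto\int_0^sF(u)-A_i(u(s))=\int_0^{g_i^{-1}(s)}F(u)$$

is increasing. A ramp from $c$ to $c'$ of duration $\varepsilon$ now yields $A_i(c')-A_i(c)\le\varepsilon\max F$. Since $c$, $c'$, and $\varepsilon$ are arbitrary, $A_i$ is constant.

Set $A_0=0$ and $g_0=\mathrm{id}$. Each $g_{i-1}$ is onto, so (1) holds with $a_i=A_i-A_{i-1}$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Under (1), every stage preserves $\int_t^{t'}F(u)$. This gives (3), so statement 4 implies statements 1 and 2. Each of those implies statement 3, by Section 2.3. Propositions 1 and 2 show that statement 3 implies statement 4.

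For the corollary, normalize $\sum_ia_i=1$. The steady cycle length is $v/F(v,\kappa)$, so $F=v\varphi(\kappa)$ with $\varphi$ even.

Fix $v$ and $\kappa$. Let the curvature alternate ever faster between $\kappa$ and $-\kappa$, spending equal times at each, with ramps that occupy a vanishing fraction of the time. The pose converges uniformly on bounded intervals to that of a straight line. By (1), the cycle duration converges to $1/(v\varphi(\kappa))$. The continuity hypothesis gives $\varphi(\kappa)=\varphi(0)$, so $F$ is a multiple of $v$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Let $c_i$ attain the $i$th maximum in (4), and put $c_0=c_N$. Then

$$\Lambda_*=\prod_{i=1}^N\frac{T_i(c_i)}{T_i(c_{i-1})}.$$

Fix $i$, write $A=T_i(c_{i-1})$ and $B=T_i(c_i)$, and take $0<\sigma_i<B/A$. Consider a reference that equals $c_{i-1}$ before time $0$, equals $c_i$ after time $\varepsilon$, and is smooth. On $[-A,-\varepsilon]$ define

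$$E(t)=f_i(t)-\sigma_i(t+A).$$

Causality gives $E(-A)=0$. By (A4), $E(-\varepsilon)\to B-\sigma_iA>0$ as $\varepsilon\to0$.

For small $\varepsilon$, let $r$ be the last point at which $E=2\varepsilon$. Then $r<-\varepsilon$ and $f_i(r)>\varepsilon$, and

$$f_i(r+x)\ge f_i(r)+\sigma_ix\qquad\text{for small }x\ge0. \tag{10}$$

The piece of the reference on $[r,f_i(r)]$ equals $c_{i-1}$ near its start and $c_i$ near its end.

Concatenate these $N$ pieces periodically. By continuity and causality, (10) remains valid for each stage and small $x$. If $\prod_i\sigma_i>1$, composition gives a repeller with $m=1$ and that factor. The product can be made arbitrarily close to $\Lambda_*$. If $\Lambda_*=1$, there is nothing to prove.

**Attainment.** The proposed rules have the required steady durations. They satisfy (A1)–(A4) because each $F_i$ is continuous and positive on the compact set $\mathcal U$. Differentiating the defining integral gives

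$$f_i'(t)=\frac{T_i(u(f_i(t)))}{T_i(u(t))},$$

where $T_i$ denotes the steady duration.

In the product for $(f^k)'$, group the factors by switching time. A switch from stage $i$ to stage $i+1$ at reference value $c$ contributes $T_i(c)/T_{i+1}(c)$. The remaining endpoint factor is at most $T_{\max}/T_{\min}$. Hence $(f^k)'\le(T_{\max}/T_{\min})\Lambda_*^k$. ∎

### A.5 Proof of Theorem 3

**Differentiating a stage.** As $\bar\kappa\to0$, admissible pose paths of bounded length converge uniformly in $C^1$ to a straight one. Fix a small $\rho>0$. For small $\bar\kappa$, the function $\Theta_i$ stays below one up to arc length $L_i-\rho$. It then increases transversally through one before $L_i+\rho$. This proves (A1)–(A3) and shows that the stage length $\ell$ tends uniformly to $L_i$.

Let $s_0,s_1$ be the arc-length coordinates of the ends of the stage, with curvatures $\kappa_0,\kappa_1$. Then

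$$\partial_{s_1}(X,Y,\Psi)=(\cos\Psi,\sin\Psi,\kappa_1),\qquad\partial_{s_0}(X,Y,\Psi)=-(1-\kappa_0Y,\ \kappa_0X,\ \kappa_0).$$

Implicit differentiation of $\Theta=\Theta_i=1$ gives

$$\frac{ds_1}{ds_0}=\frac{\Theta_X(1-\kappa_0Y)+\Theta_Y\kappa_0X+\Theta_\Psi\kappa_0}{\Theta_X\cos\Psi+\Theta_Y\sin\Psi+\Theta_\Psi\kappa_1}. \tag{11}$$

Write the curvature as $\bar\kappa\,w((s-s_0)/\ell)$, where $|w|\le1$, and let $\bar w=\int_0^1w$. Uniformly in $w$,

$$\Psi=\bar\kappa\ell\bar w,\qquad X=\ell+O(\bar\kappa^2),\qquad Y=\bar\kappa\ell^2\int_0^1(1-r)w(r)\,dr+O(\bar\kappa^3). \tag{12}$$

**Solving the extremal problem.** Put

$$J(w)=\bar w\int_0^1\big(r-\tfrac12\big)w(r)\,dr .$$

Since $J(-w)=J(w)$, assume $\bar w\ge0$. With $r_0=(1-\bar w)/2$,

$$\int_0^1\big(r-\tfrac12\big)w=\int_0^1(r-r_0)w-\frac{\bar w^2}2\le\int_0^1|r-r_0|\,dr-\frac{\bar w^2}2=\frac{1-\bar w^2}4 .$$

Equality holds for $w=\operatorname{sign}(r-r_0)$. Hence $\max J=1/(6\sqrt3)$, attained at $\bar w=1/\sqrt3$.

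Compress this maximizer slightly, pad both ends with the value $\bar w$, and mollify. This gives smooth profiles with $|w|\le1$ that equal their mean near both ends and have $J(w)$ arbitrarily close to the maximum.

**Lower bound.** Fix such a profile. For small $\bar\kappa$, the intermediate value theorem gives $\ell_i$ near $L_i$ such that the arc of length $\ell_i$ with this profile ends at $\Theta_i=1$. By the first paragraph, this is the first crossing. Join the $N$ arcs periodically and traverse them at constant speed. The resulting reference is smooth and is constant near every junction.

At each junction, $\kappa_0=\kappa_1=\bar\kappa\bar w$. The $\Theta_\Psi$ terms cancel when the denominator of (11) is subtracted from its numerator. By (12), the difference is

$$\Theta_X\big(1-\cos\Psi-\kappa_0Y\big)+\Theta_Y\big(\kappa_0X-\sin\Psi\big)=\Theta_X\,\bar\kappa^2\ell_i^2J(w)+O(\bar\kappa^3).$$

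The denominator tends to $\Theta_X(L_i,0,0)>0$. At the periodic execution, therefore,

$$\ln f'=\bar\kappa^2J(w)\sum_iL_i^2+o(\bar\kappa^2).$$

This gives repellers of every factor in $(1,f')$, and (5) follows.

**Attainment.** For a chord rule, (11) reduces to the classical endpoint-speed ratio of a moving chord of fixed length (compare [12]):

$$\frac{ds_1}{ds_0}=\frac{X}{X\cos\Psi+Y\sin\Psi}=1+\bar\kappa^2\ell^2J(w)+O(\bar\kappa^4).$$

The estimate is uniform over all profiles, and $J\le1/(6\sqrt3)$. Converting arc length to time changes $\operatorname{Lip}(f^k)$ by at most the factor $v_+/v_-$, independently of $k$. This proves the matching upper bound.

**The forward coordinate.** For $\Theta=X/L$, Eq. (11) equals $(1-\kappa_0Y)/\cos\Psi$. By (12), this is at most $1+\bar\kappa^2\ell^2+O(\bar\kappa^4)$. The coefficient is approached by periodic profiles that equal $-1$ near the junctions and $+1$ on nearly all of the stage. Hence $\ln\Lambda\sim(\bar\kappa L)^2$. ∎

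### A.6 Proof of Proposition 3

Shrink $h$ in (2) so that $f^m(t_0+h)$ lies in the interval around $t_0+P$ on which the reference is constant. Lengthen that constant interval, in every period, by $\zeta=(\mu^m-1)h/2$. Put $P'=P+\zeta$, $a=t_0$, and $b=t_0+h$. On the new reference,

$$f^m(a)=a+P'-\zeta,\qquad f^m(b)\ge b+P'+\zeta .$$

The map $f$ is uniformly continuous, because $f(t)-t$ is continuous and periodic. For small $\eta$, it follows that $|t_{k+m}-f^m(t_k)|\le\zeta/2$. Let $x_j(\xi)=t_{jm}(\xi)-jP'$. Then

$$x_j=a\ \Rightarrow\ x_{j+1}\le a-\zeta/2,\qquad x_j=b\ \Rightarrow\ x_{j+1}\ge b+\zeta/2. \tag{13}$$

We construct nested intervals $[\xi_j,\xi_j']$, starting inside $[0,1]$. Within the preceding interval, let $\xi_j'$ be the first point where $x_j=b$, and let $\xi_j$ be the last earlier point where $x_j=a$. These points exist by the initial conditions, (13), and continuity. On $[\xi_j,\xi_j']$ we have $a\le x_j\le b$.

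The limit $\xi_*=\lim_j\xi_j$ lies in all these intervals. Thus $x_{j+1}(\xi_*)\ge a$, while $x_{j+1}(\xi_j)\le a-\zeta/2$. ∎

### A.7 Proof of Theorem 4

Let $e$ be the horizontal base-position error. Describe a post-impact state $\mathbf x$ by the time $t$, the scaled error $\lambda e$, the remaining configuration coordinates, and the velocities. The contact constraints do not involve $e$, so these states form a manifold independent of $\lambda$. Let $G_\lambda$ be the one-step map. We prove that it converges in $C^1$ on a fixed small neighborhood of the ideal post-impact state.

By (6),

$$(\lambda y,\dot y)(s)=\exp(\lambda s\mathbf A)(\lambda y,\dot y)(0),\qquad\mathbf A=\begin{bmatrix}0&I\\-I&-dI\end{bmatrix},$$

and there are $C,\gamma>0$ such that

$$\|\exp(\lambda s\mathbf A)\|\le\min\{1,\ C\exp(-\gamma\lambda s)\}. \tag{14}$$

The bound by one holds because $\mathbf A+\mathbf A^T\le0$.

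**Analyzing the FA domain.** Its duration $\tau$ solves

$$\int_0^\tau\big|(v(t+s),0)+\dot e(s)\big|\,ds=l .$$

By (B3) and (14), $|\dot e|$ stays uniformly below $\min v$ on a small enough neighborhood. The integrand is then smooth in $\mathbf x$ and bounded away from zero. Its difference from $v(t+s)$, and the first $\mathbf x$-derivatives of that difference, are $O(\exp(-\gamma\lambda s))$. The implicit function theorem gives $t+\tau\to f_1(t)$ in $C^1$.

Since $d\ge2$, the output $y(s)$ stays within $O(1/\lambda)$ of the segment from $y(0)$ to zero. It tends to zero uniformly for $s\ge\lambda^{-1/2}$. By (B2), the motion therefore exists throughout the domain.

At $s=\tau$, the vector $(\lambda y,\dot y)$ and its $\mathbf x$-derivatives are exponentially small in $\lambda$. Thus the state at the switch converges in $C^1$ to the zero-output state determined by $f_1(t)$ and the stance-foot pose.

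**Analyzing the UA domain.** Let $s$ now denote the local time in this domain, and let $y_U$ be its output. The patterns agree in position at the switch, so $\lambda y_U(0)$ is exponentially small in $C^1$. The initial rate $\dot y_U(0)$ is bounded in $C^1$. By (14), $(\lambda y_U,\dot y_U)(s)$ and its $\mathbf x$-derivatives are $O(\exp(-\gamma\lambda s))$.

Let $z$ collect the trunk roll and pitch and the momenta conjugate to the two passive joints. These are the usual zero-dynamics coordinates, as in [2]. By (B2), $(y_U,\dot y_U,z)$ determines the stance configuration and velocity smoothly. The Euler–Lagrange equations of the passive joints contain no motor torque. Hence

$$\dot z=Z\big(s,\ t+\tau,\ \text{stance pose},\ z,\ y_U,\ \dot y_U\big),$$

with $Z$ smooth and independent of $\lambda$.

The last two arguments, and their $\mathbf x$-derivatives, are uniformly bounded and tend to zero in $L^1$. Also $y_U\to0$ uniformly. Gronwall's inequality, applied to this equation and to its variational equation, shows that $z$ converges in $C^1$ to the solution with $y_U\equiv0$. The convergence is uniform on an interval slightly longer than $[0,\delta]$.

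The swing-foot height is its desired value plus a sum of output errors. By (B1), touchdown occurs at a local time that converges to $\delta$ in $C^1$. Near that time, $\lambda y_U$, $\dot y_U$, and their derivatives are exponentially small. Applying the smooth impact map, we conclude that $G_\lambda\to G_\infty$ in $C^1$.

**Analyzing the limit map.** The map $G_\infty$ depends only on $t$ and on the stance-foot pose. It sends $t$ to $f(t)$. It places the new stance foot at its nominal offset from the reference, because the swing-foot pose is regulated in a level frame and does not depend on $z$.

Compose the left and right step maps, and subtract $2P$ from the time coordinate. The limit of this composition depends only on $t$, and its time component is $f^2(t)-2P$. It fixes the ideal post-impact state. Its Jacobian there has rank one, with nonzero eigenvalue $(f^2)'(t_0)=\mu^2$.

Since one is not an eigenvalue, the fixed point persists under $C^1$-small perturbations. The eigenvalues at the perturbed fixed point converge to $\mu^2,0,\dots,0$. The rescaling of $e$ is a change of coordinates and does not affect them. ∎
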